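# On the length and dimension of critical regularization paths for nonconvex regularization terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods for nonconvex regularized problems trace the critical regularization path, i.e., the set of points that satisfy the first-order condition for some regularization parameter. Results of Gebken, Bieker and Peitz suggest that this set is piecewise smooth, and that it might be followed in the exact penalty method for nonconvex constraints. We show how far this can fail. Our examples penalize a single constraint on $\mathbb R^n$, $n\ge2$, which describes a half-space and is arbitrarily $C^1$-close to a linear function. For each $\alpha\in[0,1)$, we construct a $C^{1,\alpha}$ constraint with the following property for *every* objective with locally Lipschitz gradient: away from the feasible set and the critical points of the objective, every nontrivial compact connected part of the path has Hausdorff dimension at least $n-\alpha(n-1)$. We also construct analytic constraints with Hessian bounded by $K$ for which the path has length $\Omega(K^{n-1})$. This holds for *every* strongly convex objective with a given bound on the condition number and a minimizer at distance at least $3$ from the feasible set. Upper bounds for linearly perturbed objectives show that both exponents are optimal.

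## 1. Introduction

Many methods in optimization balance an objective $f:\mathbb R^n\to\mathbb R$ against a regularization term $g:\mathbb R^n\to\mathbb R$ by solving

$$\min_{x\in\mathbb R^n} f(x)+\lambda g(x)$$

for a range of parameters $\lambda\ge0$. In sparse regression, $g$ is the $\ell^1$-norm, and in the exact penalty method, it measures the violation of constraints. *Path-following methods* track the solution as $\lambda$ varies. Without convexity, they work with the *critical regularization path*

$$R_c:=\{x\in\mathbb R^n:\ 0\in\nabla f(x)+\lambda\,\partial g(x)\text{ for some }\lambda\ge0\},$$

where $\partial g$ is the Clarke subdifferential. This approach requires $R_c$ to be a curve of moderate length.

In [17], the path was shown to be piecewise linear for convex piecewise quadratic $f$ and convex piecewise linear $g$. In [21], piecewise smooth paths were followed for the exact penalty of convex programs. Paths of critical points of nonconvex problems were followed in [20, 19, 1]. A general theory is due to Gebken, Bieker and Peitz [9]. For $f\in C^2$ and piecewise twice differentiable $g$, they gave five assumptions, A1 to A5, under which $R_c$ is locally the projection of a manifold, typically of dimension one. In Section 4.2 of [9], they considered the exact penalty of continuously differentiable constraints satisfying the linear independence constraint qualification (LICQ). Based on an example, they suggested that the structure from [21], and possibly the method, extends to the nonconvex case.

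The known negative results concern specially chosen instances. Paths with exponentially many pieces were constructed in [8] for support vector machines and in [14] for the Lasso, but for the Lasso, the number becomes polynomial after a random perturbation of the data [13]. In [2], a smooth convex function on the plane was given whose Tikhonov path, for a particular anchor point, has infinite length. In [11], exponentially long paths were embedded in Lipschitz vector fields, which are not required to be gradients. These examples leave open the usual remedy, which is to perturb or exchange the objective.

Our aim is to show that this remedy can fail for a whole class of objectives at once. We take $g=\max(0,c)$, where $c$ vanishes on $\{x_n=0\}$ and is arbitrarily $C^1$-close to $x_n$. In each lower bound, $c$ is fixed before $f$ is chosen.

- For $\alpha\in[0,1)$, there is a $c\in C^{1,\alpha}$ such that for every $f$ with locally Lipschitz gradient, every nontrivial compact connected subset of $R_c\cap\{c>0,\nabla f\ne0\}$ has Hausdorff dimension at least $n-\alpha(n-1)$. For $C^1$ constraints, this is the full dimension $n$. Infinite length can be forced under any modulus of continuity $\omega$ of $\nabla c$ with $\omega(h)/h\to\infty$ as $h\to0$ (Theorem 3.5).
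- For $K\ge4000\kappa n^{5/2}$, there is an analytic $c$ with $\|\nabla^2c\|\le K$ such that every path in $R_c$ from the minimizer of $f$ to the feasible set has length at least
$$\frac1{7n}\Big(\frac{K}{4000\,\kappa\,n^{5/2}}\Big)^{n-1}.$$
Here, $f$ is any strongly convex function with condition number at most $\kappa$ whose minimizer has distance at least $3$ from the feasible set (Theorem 3.3).
- The exponents $n-\alpha(n-1)$ and $n-1$ are optimal (Theorem 3.8 and Corollary 3.9).

We are not aware of earlier lower bounds on the length or dimension of $R_c$ that hold for all objectives in this sense.

The construction forces the coordinates to zigzag in a nested way. Such nesting is familiar from the mountain climbing problem [10], the Preisach model of hysteresis [7] and the recursion in [14]. Here, it is enforced by periodic barriers that no slowly varying gradient $\nabla f$ can overcome. We then superimpose many scales, as for the Weierstrass function. The upper bounds adapt the classical covering argument for level sets of Lipschitz and Hölder maps (cf. 2.10.25 in [6], and [12]).

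Section 2 fixes the setting and collects the results that we cite. Section 3 contains the lower and upper bounds. In Section 4, we relate them to the assumptions of [9] and to $\ell^1$-regularization, and Section 5 lists open questions.

## 2. Basic concepts

Throughout, $n\ge2$ and $m:=n-1$. We write $t:=x_n$ for the last coordinate and $e_n$ for the last unit vector. By $\|\cdot\|$ we denote the Euclidean and the spectral norm. Let $Q(z,\rho):=\{x:\|x-z\|_\infty\le\rho\}$, and let $\operatorname{diam}_\infty$ be the diameter with respect to $\|\cdot\|_\infty$. Points or sets are *$\delta$-separated* if their mutual $\|\cdot\|_\infty$-distances are at least $\delta$.

### 2.1. Regularization terms and objectives

A continuous function $g$ is $PC^1$ if there are finitely many $C^1$ *selection functions* $g_1,\dots,g_k$ with $g(x)\in\{g_1(x),\dots,g_k(x)\}$ for all $x$. By Proposition 4.3.1 in [18],

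$$\partial g(x)\subseteq\operatorname{conv}\{\nabla g_i(x):g_i(x)=g(x)\}.\tag{2.1}$$

Our lower bounds use the following classes.

**Definition 2.1.**

a) For $\eta\in(0,1)$, let $\mathcal C_\eta$ be the set of all $c\in C^1(\mathbb R^n)$ with $c=0$ on $\{t=0\}$ and $\|\nabla c-e_n\|\le\eta$ on $\mathbb R^n$.

b) For $\kappa\ge1$, let $\mathcal F_\kappa$ be the set of all $1$-strongly convex $f$ with $\kappa$-Lipschitz gradient whose minimizer $y$ satisfies $y_n\ge3$.

Multiplying $f$ by a positive number does not change $R_c$, so $\kappa$ is just a bound on the condition number. For $c\in\mathcal C_\eta$, the constraint $c(x)\le0$ describes the half-space $\{t\le0\}$ and satisfies the LICQ. We denote the minimizer of $f\in\mathcal F_\kappa$ on this half-space by $x^*$. Whenever $c$ is given, $R_c$ refers to the exact penalty $g=\max(0,c)$, and we set

$$R_c^+:=\{x\in R_c:\ t>0,\ \nabla f(x)\ne0\}.$$

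### 2.2. Continua and Hausdorff measure

A *path* is a continuous map on a compact interval, and a *continuum* is a compact connected set with more than one point. We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure and $\dim_H$ for the Hausdorff dimension.

**Lemma 2.2.**

a) *Let $Z$ be a continuum, let $A$ be closed with $Z\not\subseteq A$, and let $z\in Z\cap\operatorname{int}(A)$. Then some continuum in $Z\cap A$ contains $z$ and meets the boundary of $A$.*

b) *Any two points of a continuum $Z$ with $\mathcal H^1(Z)<\infty$ are joined by a path in $Z$ of length at most $\mathcal H^1(Z)$.*

c) *If a probability measure $\mu$ on $Z$ satisfies $\mu(E)\le\operatorname{diam}(E)^s$ for all Borel sets $E$ of sufficiently small diameter, then $\dim_HZ\ge s$.*

d) *Let $X\subseteq\mathbb R^n$ be a closed ball and let $T:X\times[0,\Lambda]\to X$ be continuous, where $\Lambda>0$. Then $\{(x,\lambda):T(x,\lambda)=x\}$ contains a continuum that meets both $\{\lambda=0\}$ and $\{\lambda=\Lambda\}$.*

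*Proof.* Part a) is the boundary bumping theorem (Chapter 5 in [15]), and b) is shown in Section 3.2 of [4]. Part c) is the mass distribution principle (Section 4.1 in [5]), and d) is Browder's theorem [3]. ∎

## 3. The size of the critical regularization path

We first check that $R_c$ connects the minimizer of $f$ to the solution of the constrained problem. In particular, our statements about connected subsets of $R_c$ will not be vacuous.

**Lemma 3.1.** *Let $\eta\le1/(4\kappa)$, $c\in\mathcal C_\eta$ and $f\in\mathcal F_\kappa$.*

a) *$R_c$ consists of the points with $t\ge0$ that satisfy $\nabla f(x)+\lambda\nabla c(x)=0$ for some $\lambda\ge0$. Its only point with $t=0$ is $x^*$.*

b) *In these points, $\lambda<3\kappa y_n$ and $\|x-y\|\le2\kappa y_n$.*

c) *Some continuum in $R_c$ contains both $y$ and $x^*$.*

*Proof.* a) For $t<0$, we have $\partial g=\{0\}$ and $\nabla f\ne0$. For $t>0$, we have $\partial g=\{\nabla c\}$. For $t=0$, the gradient $\nabla c$ is a positive multiple of $e_n$ and $\partial g=[0,1]\nabla c$. In this last case, $x\in R_c$ is therefore equivalent to the KKT condition, which characterizes $x^*$.

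b) Let $x\in\mathbb R^n$ satisfy $\nabla f(x)=-\lambda\nabla c(x)$ with $\lambda>0$, and let $a:=\|\nabla f(x)\|\ge3\lambda/4$. Strong convexity gives $\|x-y\|\le a$. Cocoercivity of $\nabla f$ (Theorem 2.1.5 in [16]) gives $\langle\nabla f(x),x-y\rangle\ge a^2/\kappa$. Hence

$$y_n-t\ \ge\ \langle\nabla c(x),y-x\rangle-\eta a\ \ge\ \frac{a\|\nabla c(x)\|}{\kappa}-\frac a{4\kappa}\ \ge\ \frac a{2\kappa}\ \ge\ \frac{3\lambda}{8\kappa}.\tag{3.1}$$

For $t\ge0$, this yields both bounds. The case $\lambda=0$ is trivial.

c) Let $\Lambda:=3\kappa y_n$. Since $\nabla f$ is a bijection with $1$-Lipschitz inverse, the map $T(x,\lambda):=(\nabla f)^{-1}(-\lambda\nabla c(x))$, $\lambda\in[0,\Lambda]$, takes values in the ball of radius $2\Lambda$ around $y$. By Lemma 2.2 d), a continuum of fixed points joins $(y,0)$ to a point with $\lambda=\Lambda$. In that point, $t<0$ by (3.1). We apply Lemma 2.2 a) with $A=\{t\ge0\}$ and project onto $\mathbb R^n$. ∎

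For the linear constraint $c(x)=t$, the path is parametrized by the $1$-Lipschitz map $\lambda\mapsto(\nabla f)^{-1}(-\lambda e_n)$, so its length is at most $3\kappa y_n$. All our examples are perturbations of this constraint.

### 3.1. A function with nested barriers

For an even integer $N\ge2$ and $i\in\{1,\dots,m\}$, let

$$\theta_i(x):=x_i+12i\sin(Nx_i)-t,\qquad V_N(x):=\sum_{i=1}^m\int_0^{x_i}\sin\big(s+12i\sin(Ns)-t\big)\,ds.$$

Then $V_N$ is analytic and $\partial_iV_N=\sin\theta_i$. Since $N$ is even, each integrand changes its sign under $s\mapsto s+\pi$. Thus each integral is $2\pi$-periodic in $x_i$ and bounded by $\pi$ in absolute value, and the same holds for its derivatives with respect to $t$.

The diagonal entries of $\nabla^2V_N$ are bounded by $1+12mN$. Its only other nonzero entries are $\partial_i\partial_tV_N=-\cos\theta_i$. It follows that

$$|V_N|\le4m,\qquad\|\nabla V_N\|\le4m,\qquad\|\nabla^2V_N\|\le1+12mN+\sqrt m\le13mN.\tag{3.2}$$

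We call a set *confined* if there is no $i\le m$ for which $\partial_iV_N$ attains both values $1$ and $-1$ on it. The next lemma shows that a path in a confined set can only advance by oscillating.

**Lemma 3.2.**

a) *Let $\gamma$ be a path with confined image whose end points are $48n$-separated. Then $\gamma$ has $N^m$ subpaths with $(\pi/N)$-separated images such that between the end points of each, $t$ changes by at least $16$.*

b) *A confined continuum $Z$ with $\operatorname{diam}_\infty Z\ge48n$ contains $N^n$ points that are $(1/N)$-separated.*

*Proof.* a) The range of $\theta_i$ on $\gamma$ is an interval on which the sine omits $1$ or $-1$, so its length is less than $2\pi$. If $\Delta$ denotes the difference between any two points of $\gamma$, then

$$|\Delta t-\Delta x_i-12i\,\Delta\sin(Nx_i)|<2\pi,\qquad\text{and hence}\qquad|\Delta t-\Delta x_i|<24i+2\pi.\tag{3.3}$$

Call a subpath an *$i$-sweep* if its end points satisfy $|\Delta t|\ge24i+16$. By (3.3), the end points of $\gamma$ satisfy $|\Delta t|\ge48n-24m-2\pi$. So $\gamma$ is an $m$-sweep.

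Consider an $i$-sweep with $i\ge1$. By (3.3), its end points satisfy $|\Delta x_i|>16-2\pi>3\pi$. Thus $x_i$ runs through at least $N$ of the intervals

$$J_k:=\Big[\frac{2\pi k-\pi/2}{N},\ \frac{2\pi k+\pi/2}{N}\Big],\qquad k\in\mathbb Z,$$

which are $(\pi/N)$-separated. For $N$ of them, choose a subpath on which $x_i$ stays in $J_k$ and moves from one end to the other. Between the end points of this subpath, $|\Delta\sin(Nx_i)|=2$, and $\Delta\sin(Nx_i)$ has the sign of $\Delta x_i$. By (3.3),

$$|\Delta t|>24i-2\pi>24(i-1)+16.$$

So every $i$-sweep contains $N$ subpaths that are $(i-1)$-sweeps and have $(\pi/N)$-separated images. Applying this for $i=m,\dots,1$ proves a).

b) By compactness, the open $\rho$-neighborhood of $Z$ is confined for small $\rho>0$. It is also path-connected, so a) applies to a path in it. On each of the $N^m$ subpaths, choose $N$ points whose last coordinates are $(1/N)$-separated. Together, these $N^n$ points are $(1/N)$-separated. Letting $\rho\to0$ and passing to convergent subsequences gives the claim. ∎

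Our constraints are built from scaled copies of $V_N$. For $\varepsilon>0$ and $B\in(0,1]$, let

$$w_{\varepsilon,B,N}(x):=\varepsilon B\tanh(t)\,V_N(x/B).$$

This function vanishes on $\{t=0\}$. As $\tanh$ and its first two derivatives are bounded by $1$ and $N/B\ge2$, (3.2) shows that $w=w_{\varepsilon,B,N}$ satisfies

$$|w|\le4m\varepsilon B,\qquad\|\nabla w\|\le8m\varepsilon,\qquad\|\nabla^2w\|\le20m\,\frac{\varepsilon N}{B}.\tag{3.4}$$

### 3.2. The length of $R_c$

In a point of $R_c^+$, the direction of $\nabla c$ is dictated by $\nabla f$. If $B$ is small compared to $\varepsilon$, then $\nabla f$ varies too slowly to follow $\partial_iV_N$ from $1$ to $-1$. Small parts of $R_c$ are then confined after rescaling, whatever the objective is.

**Theorem 3.3.** *Let $\kappa\ge1$, let $0<\eta\le1/(4\kappa)$ and let $N\ge2$ be even. There is an analytic $c\in\mathcal C_\eta$ with*

$$\|\nabla^2c\|\le2000\,\kappa\,n^{5/2}N$$

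*such that the following holds for every $f\in\mathcal F_\kappa$.*

a) *Every path in $R_c$ from $y$ to $x^*$ has a subpath in the slab $S:=\{1\le t\le2\}$ on which both the length and the total variation of $g$ are at least $N^{n-1}/(7n)$.*

b) *Every continuum $Z\subseteq R_c$ containing $y$ and $x^*$ satisfies $\mathcal H^1(Z)\ge N^{n-1}/(7n)$.*

*Proof.* Let

$$\varepsilon:=\frac\eta{8n},\qquad B:=\frac{\varepsilon}{100\,\kappa\,n^{3/2}},\qquad c(x):=t+w_{\varepsilon,B,N}(x).\tag{3.5}$$

By (3.4), $c$ lies in $\mathcal C_\eta$ and satisfies the bound on the Hessian.

*Step 1.* We claim that for all $x,x'\in R_c\cap S$ and $i\le m$,

$$\partial_iV_N(x/B)=1,\quad\partial_iV_N(x'/B)=-1\quad\Longrightarrow\quad\|x-x'\|>\varepsilon/\kappa.\tag{3.6}$$

On $S$, we have $\|\nabla f(x)\|\ge\|x-y\|\ge1$. Since the projection onto the unit ball is nonexpansive, $\nu:=-\nabla f/\|\nabla f\|$ is $\kappa$-Lipschitz on $S$. On $R_c\cap S$, we have $\nu=\nabla c/\|\nabla c\|$ and $\|\nabla c\|\le5/4$. So the left-hand side of (3.6) implies

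$$\kappa\|x-x'\|\ \ge\ \nu_i(x)-\nu_i(x')\ \ge\ 2\cdot\tfrac45\,\varepsilon\tanh(1)\ >\ \varepsilon.$$

*Step 2.* The given path has a subpath in $S$ from $\{t=2\}$ to $\{t=1\}$. Starting at its initial point, we cut it whenever the $\|\cdot\|_\infty$-distance to the previous cut first reaches $48nB$. This produces at least $\lfloor1/(48nB)\rfloor\ge1/(96nB)$ complete pieces.

Each piece has Euclidean diameter at most $96n^{3/2}B<\varepsilon/\kappa$. By (3.6), it is confined after scaling by $1/B$. By Lemma 3.2 a), it contains $N^m$ disjoint subpaths with $|\Delta t|\ge16B$. On each of these, (3.4) gives $|\Delta c|\ge16B-8m\varepsilon B\ge15B$. Thus the length and the variation of $g=c$ are both at least $15N^m/(96n)\ge N^m/(7n)$.

This proves a), and b) follows from Lemma 2.2 b). ∎

For $N=2$ and fixed $\kappa$, the length is exponential in $n$, while the Hessian of the constraint is of order $n^{5/2}$.

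### 3.3. The dimension of $R_c$

The previous argument tolerates two kinds of errors in $\nabla c$: those that vary slowly and those that are uniformly small. This allows us to superimpose infinitely many scales. Consider numbers $\varepsilon_j>0$, $B_j\in(0,1]$ and even $N_j\ge2$ for $j\ge j_0$, and write

$$\delta_j:=B_j/N_j,\qquad K_j:=\varepsilon_j/\delta_j,\qquad w_j:=w_{\varepsilon_j,B_j,N_j},\qquad c(x):=t+\sum_{j\ge j_0}w_j(x).$$

Assume that $8m\sum_j\varepsilon_j\le\eta\le1/(8n)$. Then (3.4) shows that $c\in\mathcal C_\eta$ and

$$\|\nabla c(x)-\nabla c(x')\|\le20m\sum_{j\ge j_0}\min\{\varepsilon_j,\ K_j\|x-x'\|\}.\tag{3.7}$$

**Lemma 3.4.** *In this setting, let $\nabla f$ be locally $\beta$-Hölder for some $\beta\in(0,1]$, and assume that*

$$B_j^\beta+B_j\sum_{l<j}K_l+\sum_{l>j}\varepsilon_l=o(\varepsilon_j)\qquad(j\to\infty).\tag{3.8}$$

*Let $Z\subseteq R_c^+$ be a continuum. Then there is a $j_1$ such that for all $j\ge j_1$, $z\in Z$ and $0<\rho<\frac12\operatorname{diam}_\infty Z$, the set $Z\cap Q(z,\rho)$ contains*

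$$\Big\lfloor\frac{\rho}{100nB_j}\Big\rfloor N_j^n$$

*points that are $\delta_j$-separated.*

*Proof.* On $Z$, we have $\nabla f=-\lambda\nabla c$ with $\lambda>0$, so $\partial_tf\ne0$. For $i\le m$, the function

$$p_i:=\partial_if/\partial_tf=\partial_ic/\partial_tc$$

is therefore $\beta$-Hölder on the compact set $Z$. It satisfies $|p_i|\le\eta/(1-\eta)\le1/(8m)$.

Let $x,x'\in Z$ with $\|x-x'\|_\infty\le96nB_j$. The following estimates are uniform in $x$ and $x'$. Consider the operator $D:=\partial_i-p_i(x)\partial_t$, whose coefficient is frozen at $x$. Then

$$Dc(x)=0,\qquad Dc(x')=(p_i(x')-p_i(x))\,\partial_tc(x')=O(B_j^\beta).$$

By (3.4), the difference $Dw_l(x)-Dw_l(x')$ is $O(K_lB_j)$ for $l<j$ and $O(\varepsilon_l)$ for $l>j$. So (3.8) yields

$$Dw_j(x)-Dw_j(x')=o(\varepsilon_j).\tag{3.9}$$

On the other hand,

$$Dw_j=\varepsilon_j\tanh(t)\,\big(\partial_iV_{N_j}-p_i(x)\partial_tV_{N_j}\big)(\cdot/B_j)+O(\varepsilon_jB_j),$$

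where $|p_i(x)\partial_tV_{N_j}|\le1/2$ and $B_j\to0$. If we had $\partial_iV_{N_j}(x/B_j)=1$ and $\partial_iV_{N_j}(x'/B_j)=-1$, then the left-hand side of (3.9) would be at least $\varepsilon_j(\min_Z\tanh(t)-o(1))$. For large $j$, this is impossible. Thus every subset of $Z$ with $\operatorname{diam}_\infty\le96nB_j$ is confined with respect to $V_{N_j}$ after scaling by $1/B_j$.

Now let $L:=\lfloor\rho/(100nB_j)\rfloor$, where we may assume $L\ge1$. The set $Z$ is connected and is not contained in any cube of radius $\rho$. So there are $z^0,\dots,z^{L-1}\in Z$ with $\|z^l-z\|_\infty=100nB_jl$. The cubes $Q(z^l,48nB_j)$ lie in $Q(z,\rho)$ and are $\delta_j$-separated.

By Lemma 2.2 a), each of these cubes contains a continuum in $Z$ with $\operatorname{diam}_\infty\ge48nB_j$. By Lemma 3.2 b), this continuum contains $N_j^n$ points that are $\delta_j$-separated. ∎

Two choices of the scales now give our main result.

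**Theorem 3.5.** *Let $\eta\in(0,1)$.*

a) *For every $\alpha\in[0,1)$, there is a $c\in\mathcal C_\eta$ with $\alpha$-Hölder gradient (merely continuous if $\alpha=0$) with the following property. For every $f$ whose gradient is locally $\beta$-Hölder for some $\beta\in(\alpha,1]$, every continuum $Z\subseteq R_c^+$ satisfies*

$$\dim_HZ\ge n-\alpha(n-1).$$

b) *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(h)/h\to\infty$ as $h\to0$. There is a $c\in\mathcal C_\eta$ with $\|\nabla c(x)-\nabla c(x')\|\le\omega(\|x-x'\|)$ for $x\neq x'$ and the following property. For every $f$ with locally Lipschitz gradient, every continuum $Z\subseteq R_c^+$ satisfies $\mathcal H^1(Z)=\infty$.*

*Proof.* We may assume that $\eta\le1/(8n)$. In both parts, $j_0$ is chosen so large that $B_j\le1$ for $j\ge j_0$ and $8m\sum_{j\ge j_0}\varepsilon_j\le\eta$.

a) Let $s:=n-\alpha(n-1)=1+(1-\alpha)m$ and

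$$\delta_j:=\frac1{j!},\qquad\varepsilon_j:=\frac{\delta_j^\alpha}{\prod_{l=2}^j\log l},\qquad N_j:=2\Big\lceil\frac{j^{1-\alpha}}{\log^2j}\Big\rceil,\qquad B_j:=N_j\delta_j.$$

We have $\min\{\varepsilon_j,K_jh\}\le\varepsilon_j\delta_j^{-\alpha}h^\alpha$ and $\sum_j\varepsilon_j\delta_j^{-\alpha}<\infty$. So $\nabla c$ is $\alpha$-Hölder by (3.7).

Next, we verify (3.8). The first term is $o(\varepsilon_j)$ because $B_j=\delta_j^{1+o(1)}$, $\varepsilon_j=\delta_j^{\alpha+o(1)}$ and $\beta>\alpha$. For the second term, note that $K_j/K_{j-1}=j^{1-\alpha}/\log j\to\infty$, so

$$\frac{B_j}{\varepsilon_j}\sum_{l<j}K_l=O\Big(\frac{N_jK_{j-1}}{K_j}\Big)=O\Big(\frac1{\log j}\Big).$$

The third term is $o(\varepsilon_j)$ because $\varepsilon_{j+1}/\varepsilon_j\to0$.

By Lemma 3.4, for large $j$ and every $z\in Z$, the set $Z\cap Q(z,\delta_{j-1}/4)$ contains

$$M_j:=\Big\lfloor\frac{j}{400nN_j}\Big\rfloor N_j^n=j^{\,s+o(1)}$$

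points that are $\delta_j$-separated. Here we used $j/N_j\to\infty$.

For a large $j_2$, let generation $j_2$ consist of a single point of $Z$. Generation $j$ arises by replacing each point of generation $j-1$ with $M_j$ points as above. To a point $z$ of generation $j$, we attach the cube $Q(z,\delta_j/3)$. For $j\ge4$, this cube lies in the cube of its parent. By induction, the cubes of generation $j$ are $(\delta_j/3)$-separated.

Splitting mass equally among children defines a probability measure $\mu$, which is supported on $Z$ since $Z$ is closed. A cube of generation $j$ has mass

$$(M_{j_2+1}\cdots M_j)^{-1}=\delta_j^{\,s+o(1)}.$$

A set of diameter $h\in[\delta_{j+1}/3,\delta_j/3)$ meets at most one such cube. As $\delta_{j+1}=\delta_j^{1+o(1)}$, its mass is at most $h^{s+o(1)}$. Lemma 2.2 c) gives $\dim_HZ\ge s'$ for every $s'<s$.

b) Let $N_j:=2j$ and $K_j:=(j!)^2$. Choose $h_j>0$ with $\omega(h)\ge2^jK_jh$ for all $h\le h_j$. Then choose $0<\varepsilon_j\le2^{-j}\omega(h_j)$ with $\varepsilon_{j+1}/\varepsilon_j\to0$, and let $B_j:=N_j\varepsilon_j/K_j$.

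By construction, $\min\{\varepsilon_j,K_jh\}\le2^{-j}\omega(h)$ for all $h>0$. So (3.7) gives the required modulus once $j_0$ is large. Condition (3.8) holds with $\beta=1$ because $N_jK_{j-1}/K_j=2/j$.

We apply Lemma 3.4 with $\rho=\frac14\operatorname{diam}_\infty Z$. For some $a>0$ and all large $j$, it gives at least $aN_j^n/B_j$ points of $Z$ that are $\delta_j$-separated. The open balls of radius $\delta_j/2$ around them are disjoint. Since $Z$ is connected, the distance to the center maps its intersection with each ball onto $[0,\delta_j/2)$. This map is $1$-Lipschitz, so

$$\mathcal H^1(Z)\ge\frac{aN_j^n}{B_j}\cdot\frac{\delta_j}2=\frac a2N_j^m\longrightarrow\infty.\qquad∎$$

**Remark 3.6.** The condition $\beta>\alpha$ in a) cannot be relaxed to $\beta=\alpha$. For $f=-c+x_1^2+\dots+x_m^2$, the set $R_c^+$ contains the positive $t$-axis, with $\lambda=1$.

### 3.4. Upper bounds

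It remains to show that the exponents are optimal. We do this for general regularization terms. For $v\in\mathbb R^n$, let $R_c(v)$ be the critical regularization path for the objective $f_v(x):=f(x)-\langle v,x\rangle$. Let $R_c^\Lambda(v)$ be its part with parameters $\lambda\le\Lambda$. Integrals of Hausdorff measures are understood as upper integrals.

**Lemma 3.7.** *Let $1\le q\le n$, $r:=n+1-q$ and $\alpha\in(0,1]$, and let $Q\subseteq\mathbb R^q$ be a compact cube. Let $F,\xi_1,\dots,\xi_r:Q\to\mathbb R^n$ be $\alpha$-Hölder with constant $H>0$, and let $\|\xi_i\|\le G$. For*

$$E(v):=\Big\{u\in Q:\ v=F(u)+\sum_{i=1}^rb_i\xi_i(u)\text{ for some }b\in[0,\Lambda]^r\Big\},$$

*we have*

$$\int_{\mathbb R^n}\mathcal H^{q-\alpha(q-1)}(E(v))\,dv\le CH^{q-1},$$

*where $C$ only depends on $n$, $\Lambda$, $G$ and the side length of $Q$.*

*Proof.* Divide $Q$ into cubes of side length $\delta$, and let $M_\delta(v)$ be the number of those that meet $E(v)$. Fix one of the cubes. All $v$ for which $E(v)$ meets it lie within distance $CH\delta^\alpha$ of a set of diameter at most $r\Lambda G$ in an $r$-dimensional affine space. For small $\delta$, these $v$ have volume at most $C(H\delta^\alpha)^{n-r}$. Since $n-r=q-1$, we obtain

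$$\int M_\delta(v)\,dv\le CH^{q-1}\delta^{-s},\qquad s:=q-\alpha(q-1).$$

As $\mathcal H^s(E(v))\le C\liminf_{\delta\to0}\delta^sM_\delta(v)$, Fatou's lemma completes the proof. ∎

**Theorem 3.8.**

a) *Let $\alpha\in(0,1]$ and let $g$ be $PC^1$. Assume that $f$ and the selection functions of $g$ have locally $\alpha$-Hölder gradients. Then $\dim_HR_c(v)\le n-\alpha(n-1)$ for almost every $v$.*

b) *Let $\nabla f$ be $L$-Lipschitz, let $g$ be $G$-Lipschitz, and let $g+\frac K2\|\cdot\|^2$ be convex for some $K\ge1$. Then for all $\rho,\Lambda>0$,*

$$\int_{\mathbb R^n}\mathcal H^1\big(R_c^\Lambda(v)\cap Q(0,\rho)\big)\,dv\le C(n,L,G,\rho,\Lambda)\,K^{n-1}.$$

*Proof.* a) For a nonempty index set $I$, let $M_I$ be the set of points in which the $g_i$, $i\in I$, have equal values and affinely independent gradients. If it is nonempty, it is a $C^1$ manifold of dimension $q=n+1-|I|$.

By (2.1) and Carathéodory's theorem, every $x\in R_c(v)$ lies in some $M_I$ and satisfies $v=\nabla f(x)+\sum_{i\in I}b_i\nabla g_i(x)$ with $b_i\ge0$. If $q=0$, then $M_I$ is countable. Otherwise, $M_I$ is a countable union of Lipschitz images of cubes in $\mathbb R^q$. We apply Lemma 3.7 to each cube and each $\Lambda\in\mathbb N$. The claim follows since $q-\alpha(q-1)\le n-\alpha(n-1)$.

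b) We use the Minty parametrization of the graph of $\partial g$. Let

$$x(u):=\operatorname*{arg\,min}_x\ g(x)+K\|x-u\|^2,\qquad\xi(u):=2K(u-x(u))\in\partial g(x(u)).$$

Every pair $(x,\xi)$ with $\xi\in\partial g(x)$ arises from $u=x+\xi/(2K)$. If $x\in Q(0,\rho)$, then $u\in Q(0,\rho+G)$.

For two values of $u$, the convexity assumption gives $\langle\Delta\xi,\Delta x\rangle\ge-K\|\Delta x\|^2$. This is equivalent to $\|\Delta u-\Delta x\|\le\|\Delta u\|$. So $x(\cdot)$ is $2$-Lipschitz and $\xi(\cdot)$ is $2K$-Lipschitz. The claim follows from Lemma 3.7 with $q=n$, $\alpha=1$, $F=\nabla f\circ x$ and $H=2\max\{K,L\}$. ∎

Part b) covers the exact penalty of finitely many constraints with bounded Lipschitz gradients. For such constraints, $R_c^\Lambda(v)$ has locally finite length for almost every $v$. By Theorem 3.5 b), this fails under every modulus $\omega$ considered there. Part b) also determines the order of the length that a constraint can force on all objectives.

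**Corollary 3.9.** *Let $0<\eta\le1/(4\kappa)$ and $K\ge4000\kappa n^{5/2}$. Then*

$$\frac1{7n}\Big(\frac K{4000\,\kappa\,n^{5/2}}\Big)^{n-1}\ \le\ \sup_{\substack{c\in\mathcal C_\eta\cap C^2\\ \|\nabla^2c\|\le K}}\ \inf_{f\in\mathcal F_\kappa}\mathcal H^1(R_c)\ \le\ C_nK^{n-1},$$

*where $C_n$ only depends on $n$.*

*Proof.* For the lower bound, combine Lemma 3.1 c) and Theorem 3.3 b), with the largest even $N\le K/(2000\kappa n^{5/2})$.

For the upper bound, note that $g$ is $2$-Lipschitz and that $g+\frac K2\|\cdot\|^2$ is a maximum of two convex functions. Let $f=\frac12\|\cdot\|^2$ and $v\in[3,4]^n$, so that $f_v\in\mathcal F_1\subseteq\mathcal F_\kappa$. Lemma 3.1 with $\kappa=1$ gives $R_c(v)=R_c^{12}(v)\subseteq Q(0,12)$. Since $[3,4]^n$ has volume one, Theorem 3.8 b) bounds the infimum. ∎

## 4. Examples

We now interpret the bounds for two problem classes in which following $R_c$ has been proposed.

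### 4.1. Exact penalty method

Let $c\in\mathcal C_\eta$ and $x\in R_c^+$. Near $x$, the function $g$ has the single selection function $c$. So Assumptions A1 and A5 of [9], which concern the active selection functions, hold trivially. Assumption A2 reduces to $\nabla f(x)\ne\nabla c(x)$, and A3 asks for a vanishing convex combination of these gradients with positive coefficients. Both follow from $\nabla f(x)=-\lambda\nabla c(x)$ with $\lambda>0$. Only A4 remains, which is a rank condition involving second derivatives.

**Example 4.1.** Let $c$ be as in Theorem 3.5 a) with $\alpha=0$ and $\eta\le1/(4\kappa)$, and let $f\in\mathcal F_\kappa$. The data are continuously differentiable and satisfy the LICQ, as in Section 4.2 of [9]. Assumptions A1, A2, A3 and A5 hold on all of $R_c^+=R_c\setminus\{y,x^*\}$, and a continuum in $R_c$ joins $y$ to $x^*$.

By Lemma 2.2 a) and Theorem 3.5, every nonempty relatively open subset of this continuum has Hausdorff dimension $n$. Moreover, $R_c$ contains no nonconstant path of finite length. This does not contradict Theorem 3.13 in [9], which assumes second derivatives. It shows that for $C^1$ constraints, no genericity assumption within $\mathcal F_\kappa$ can make $R_c$ a piecewise smooth curve.

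**Example 4.2.** Let $c$ be as in Theorem 3.3 with $\eta=1/(4\kappa)$, and let $f\in\mathcal F_\kappa\cap C^3$. By Sard's theorem, almost every $v$ is a regular value of $(x,\lambda)\mapsto\nabla f(x)+\lambda\nabla c(x)$. Fix such a $v$ with $f_v\in\mathcal F_\kappa$. Then the matrix

$$\big(\nabla^2f(x)+\lambda\nabla^2c(x),\ \nabla c(x)\big)$$

has rank $n$ in all solutions, which gives A4(a). So all five assumptions hold on $R_c^+$. Since $\lambda=-\langle\nabla f_v,\nabla c\rangle/\|\nabla c\|^2$ is a $C^2$ function of $x$, the solution curves project diffeomorphically into $\mathbb R^n$. Hence an arc in $R_c$ without kinks joins $y$ to $x^*$. Nevertheless, this arc has length at least $N^{n-1}/(7n)$.

The oscillations are visible at a resolution that does not depend on $N$. Suppose the arc is divided into pieces of diameter less than $16B=1/(200\kappa^2n^{5/2})$. Then each subpath found in Step 2 of the proof contains a division point, so at least $N^{n-1}$ points are needed.

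We also obtain a bound for the *turning points* observed in [1, 9], where the image of the path under $(f_v,g)$ reverses its direction. Along the arc, $df_v=-\lambda\,dg$, so every change of monotonicity of $g$ is such a reversal. On $S$, the values of $g$ lie in an interval of length $2$. By Theorem 3.3 a), there are at least $N^{n-1}/(14n)-1$ reversals.

### 4.2. $\ell^1$-regularization

The barriers can also be placed in the objective. This concerns the method of [1], which follows $R_c$ from the origin for $g=\|\cdot\|_1$ and nonconvex $f$.

**Example 4.3.** Let $e:=(1,\dots,1)^\top/\sqrt n$, and let $U$ be orthogonal with $Ue=e_n$. Let $w=w_{\varepsilon,B,N}$ be given by (3.5) with $\kappa=1$ and $\eta=1/(8n)$, and let

$$f(x):=\tfrac12\|x-3e\|^2+w(Ux).$$

This function is analytic and coercive, and $\|\nabla^2f\|\le1+2000n^{5/2}N$. The critical points of $f+\lambda\|\cdot\|_1$ are the solutions of

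$$x=P_\lambda\big(3e-U^\top\nabla w(Ux)\big),$$

where $P_\lambda$ is the soft thresholding operator. By Lemma 2.2 d), applied to the ball of radius $4$ around $0$ with $\Lambda=4$, a continuum in $R_c$ joins a critical point of $f$ to $0$.

Since $P_\lambda$ is nonexpansive, $R_c$ lies within distance $\eta$ of the segment $[0,3e]$, and the critical points of $f$ lie within distance $\eta$ of $3e$. If $x\in R_c$ and $z:=Ux\in S$, then all entries of $x$ are at least $(1-\eta)/\sqrt n-\eta>0$. So $\nabla g(x)=\sqrt n\,e$, and criticality implies

$$z_i+\varepsilon\tanh(z_n)\,\partial_iV_N(z/B)=0,\qquad i\le m.$$

As $2\tanh(1)>1$, this gives (3.6) in the coordinates $z$. By Step 2 in the proof of Theorem 3.3, every path in $R_c$ between $0$ and a critical point of $f$ has length at least $N^{n-1}/(7n)$.

## 5. Conclusion

We have shown that a single, almost linear constraint can make the critical regularization path large for all objectives in a natural class. If the gradient of the constraint is $\alpha$-Hölder with $\alpha<1$, then every continuum in $R_c^+$ can be forced to have dimension at least $n-\alpha(n-1)$. If the gradient is $K$-Lipschitz, then a length of order $K^{n-1}$ can be forced on all of $\mathcal F_\kappa$, even where the five assumptions of [9] hold. Both exponents are optimal.

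These bounds concern $R_c$ and methods that trace it. They do not apply to the set of global minimizers, or to methods that jump between different parts of $R_c$. The following questions remain open:

- Corollary 3.9 is sharp in $K$, but its constants do not match as $n$ grows. Can a Hessian bound independent of $n$ force exponential length on all of $\mathcal F_\kappa$?
- Theorem 3.5 excludes nonconstant paths of finite length. Is there a $C^1$ constraint for which $R_c^+$ contains no nonconstant path at all, for every smooth objective?
- Our constraints are not algebraic. What length can a given number of quadratic constraints force on all objectives?
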